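# Curl Destroys the Fixed Points of Drifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator by a fixed-point iteration along a drift field. For the Laplacian kernel used in practice this field has curl, and it has been unclear whether the curl matters. We prove that it removes the fixed points. Take any real-analytic network that reads Gaussian noise through a dense layer or a patch embedding, any bandwidth, and any batch size from three to infinity. For generic data, the expected update vanishes nowhere outside a set of degenerate parameters that depends on the architecture alone. If the rest of the network is injective, every fixed point has collapsed to a curve or a point. Curl also takes control of training away from the statistical model. By changing how a normalizing flow consumes its noise, without changing any distribution it represents, one can make training follow any prescribed vector field. Sharp normalization is immune to such changes. At large bandwidth it has exponentially attracting fixed points for an open set of data, in which the original field generically has only degenerate ones.

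## 1 Introduction

A drifting model [3] moves its samples along a field $V_{p,q}$ built from the data law $p$ and the generated law $q$. The generator $f_\theta$ is then regressed onto the moved samples with the objective

$$\mathbb E_\epsilon\,\big|f_\theta(\epsilon)-\operatorname{sg}\big(f_\theta(\epsilon)+V_{p,q_\theta}(f_\theta(\epsilon))\big)\big|^2,$$

where $\operatorname{sg}$ stops gradients. Franz et al. [6] found that for the Laplacian kernel $V_{p,q}$ need not be a gradient, and repaired this with their *sharp normalization*. They asked whether the non-conservative part of the field is needed. Their experiments showed similar sample quality with and without it.

We study what that part does to training. A finite network cannot fit general data exactly, so the most one can hope for is a parameter at which the expected update vanishes. This is a system with as many equations as unknowns, and one expects it to have solutions.

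For the Laplacian field this expectation is wrong. Rotating the input of the first layer leaves $q_\theta$ unchanged, so the rotation angles are useless as unknowns. A conservative field satisfies the matching equations automatically, whereas a field with curl exerts a torque. We prove that the extra equations are independent of the others, so that **generic data leave no nondegenerate fixed point** (Theorem 5). This includes data arbitrarily close to a law that the network represents exactly. The theorem covers minibatches, weight decay, and the normalizations in both the definition and the pseudocode of [3].

We then show what can happen instead. An affine generator can rotate forever, so that averaging its weights collapses it (Theorem 9). With a suitable sampler, a fixed family of distributions can be trained along any vector field at all (Theorem 10). Sharp normalization removes the torque and the dependence on the sampler, and at large bandwidth it restores attracting fixed points (Theorem 11).

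## 2 Background

**Kernels and drift fields.** Let $d\ge2$ and $k(x,y)=e^{-|x-y|/\sigma}$ on $\mathbb R^d$. The sharp kernel is $k^\#=\sigma(\sigma+|x-y|)k$. For a measure $\mu$ put

$$Z_\mu(x)=\int k(x,y)\,d\mu(y),\qquad N_\mu(x)=\int k(x,y)(y-x)\,d\mu(y),\qquad Z^\#_\mu(x)=\int k^\#(x,y)\,d\mu(y).$$

We consider three fields:

$$V_{p,q}=\frac{N_p}{Z_p}-\frac{N_q}{Z_q},\tag{1a}$$

$$V_{p,q}=\frac{Z_qN_p-Z_pN_q}{(Z_p+Z_q)^2},\tag{1b}$$

$$V^\#_{p,q}=\nabla\log Z_p^\#-\nabla\log Z_q^\#.\tag{1c}$$

Field (1a) is the one defined in [3]. As shown in [6], the pseudocode of [3] computes (1b) when its additional normalization over the batch is omitted. We call these two the *Laplacian fields*. Field (1c) is the sharp-normalized field of [6].

For batch size $m<\infty$, we replace $p$ and $q$ by empirical measures of $m$ independent samples each and take the expectation of the field. The case $m=\infty$ means (1) as written. Throughout, $3\le m\le\infty$.

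**Generators.** The noise is $\epsilon\sim\gamma=\mathcal N(0,I_n)$ with $n\ge2$. Call a smooth function of $(s,\epsilon)$ *moderate* if it and each of its derivatives are bounded by a polynomial in $|\epsilon|$, locally uniformly in $s$. An *architecture* is a real-analytic moderate map $(\theta,\epsilon)\mapsto f_\theta(\epsilon)\in\mathbb R^d$, with $\theta$ in an open set $\Theta\subset\mathbb R^P$. Networks built from affine layers, tanh, softplus, GELU, SiLU, softmax attention and regularized layer normalization qualify. We write $q_\theta$ for the law of $f_\theta(\epsilon)$.

We fix a closed group $H\subset O(n)$ that acts on the parameters by orthogonal linear maps $\theta\mapsto\theta R$, preserves $\Theta$, and satisfies

$$f_{\theta R}=f_\theta\circ R.$$

Its Lie algebra is $\mathfrak h$. A dense first layer $W\epsilon$ gives $H=O(n)$, acting by $W\mapsto WR$. A patch embedding gives the orthogonal group of one patch, acting on all patches at once.

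**Training.** The expected gradient of the stop-gradient objective is $-2G_p(\theta)$, where

$$G_p(\theta)=\mathbb E\big[\partial_\theta f_\theta(\epsilon)^\top V_{p,q_\theta}(f_\theta(\epsilon))\big].\tag{2}$$

With weight decay $\lambda\ge0$, the training flow is $\dot\theta=G_p(\theta)-\lambda\theta$. A *fixed point* is a zero of the right-hand side. We do not require $V_{p,q_\theta}$ to vanish there.

**Definition 1 (Generic data).** Fix any positive continuous density $p_0$ with all moments finite. Let $\mathcal D$ be the set of positive continuous densities $p$ with $p/p_0\to1$ at infinity, with distance $\|(p-p')/p_0\|_\infty$. It is an open subset of a separable affine Banach space. A set is *negligible* if it lies in a countable union of closed sets, each of which meets every translate of some finite-dimensional subspace in a Lebesgue-null set. A property holds for *generic* $p$ if it fails only on a negligible subset of $\mathcal D$.

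Negligible sets are meagre, and they are shy in the sense of [10]. Generic data are therefore typical both topologically and measure-theoretically, and they come arbitrarily close to $p_0$.

**Definition 2 (Current).** The *current* of a function $u:\mathbb R^n\to\mathbb R^d$ under $f_\theta$ is the vector measure $j$ with

$$\int Y\cdot dj=\mathbb E\big[Y(f_\theta(\epsilon))\cdot u(\epsilon)\big]\quad\text{for all bounded fields }Y.$$

It is the flux of probability produced by moving each sample with velocity $u$. It vanishes exactly when $\mathbb E[u\mid f_\theta]=0$.

## 3 Generic Data Leave No Nondegenerate Fixed Point

**Definition 3 (Nondegenerate parameter).** Let $T_\theta=\{\partial_vf_\theta:v\in\mathbb R^P\}$ be the space of first-order changes of the generator. It contains the subspaces of rotations and of invisible changes,

$$O_\theta=\{\epsilon\mapsto Df_\theta(\epsilon)\,\Omega\epsilon:\ \Omega\in\mathfrak h\},\qquad I_\theta=\{u\in T_\theta:\ \mathbb E[u\mid f_\theta]=0\}.$$

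The parameter $\theta$ is *nondegenerate* if $\dim I_\theta<\dim O_\theta$.

This condition does not involve the data. The three spaces consist of functions, so redundant weights do not contribute to $I_\theta$. A nonzero invisible change requires the motions of different noise vectors with the same output to cancel exactly.

**Lemma 4.** *Suppose $\dim H>0$. If $f_\theta^{-1}(f_\theta(\epsilon))=\{\epsilon\}$ with positive probability, then $\theta$ is nondegenerate. This holds for almost every $\theta$ in a tanh or softplus multilayer perceptron whose hidden and output layers are wider than $n$.*

**Theorem 5 (No fixed points).** *Fix an architecture, either Laplacian field, a bandwidth $\sigma>0$, a batch size $3\le m\le\infty$ and a weight decay $\lambda\ge0$. For generic $p$, no nondegenerate parameter is a fixed point.*

Both statements are proved in Appendix B. When the network is injective after its first layer, all fixed points can be described.

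**Corollary 6 (Stopping requires collapse).** *Let $f_{W,\phi}(\epsilon)=g_\phi(W\epsilon)$, where $W$ is an unconstrained matrix and every $g_\phi$ is injective. For generic $p$, every fixed point has $\operatorname{rank}W\le1$. Its samples therefore lie on a curve or at a single point.*

*Proof.* Suppose a fixed point has rank $r\ge2$. Since $G_p(\theta R)=G_p(\theta)R$, we may rotate it so that $W=[B,0]$, where $B$ has $r$ independent columns. Then $(B,\phi)$ is a fixed point of the same network with $r$-dimensional noise, and that generator is injective. Apply Lemma 4 and Theorem 5 for each $r=2,\dots,n$. ∎

**Corollary 7 (Stochastic training and finite data).** *Let $m<\infty$, and let $p$ satisfy the conclusion of Theorem 5.*

1. *Run SGD with bounded deterministic step sizes $\eta_t>0$ such that $\sum\eta_t=\infty$. Almost surely, it does not converge to a nondegenerate parameter.*
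2. *Let $K$ be a compact set of nondegenerate parameters. Almost surely, for all large $N$, training on the empirical measure of $N$ independent samples from $p$ has no fixed point in $K$.*

*Proof.* See Appendix B.3. ∎

### 3.1 The Obstruction Is a Torque

Weight decay has no component along the rotation direction $\theta\Omega$. When $V=V_{p,q_\theta}$ is $C^1$, Gaussian integration by parts gives the component of the update:

$$\langle G_p(\theta),\theta\Omega\rangle=\mathbb E\big[V(f_\theta)\cdot Df_\theta\,\Omega\epsilon\big]=\tfrac12\big\langle\Omega,\ \mathbb E\big[Df_\theta^\top(DV-DV^\top)Df_\theta\big]\big\rangle .$$

This is an average of the curl of $V$. Modulo rotations, the fixed-point system has $\dim O_\theta$ more equations than effective unknowns. Invisible changes make at most $\dim I_\theta$ of the equations trivial, so the system is overdetermined at nondegenerate parameters.

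### 3.2 The Laplacian Field Detects Every Current

Counting alone proves nothing, since the same count applies to $V^\#$. Nonzero curl is not enough either. The data form one scalar function, so they cannot produce arbitrary perturbations of a vector field. We need the following independence statement.

**Proposition 8.** *Let $S$ be a smooth manifold, and let $s\mapsto\theta(s)$ be smooth with every $f_{\theta(s)}$ nonconstant. Let $u_1,\dots,u_r$ be moderate functions of $(s,\epsilon)$ with currents $j_i(s)$ under $f_{\theta(s)}$. Let $c_1,\dots,c_r$ be smooth functions on $S$. For either Laplacian field and generic $p$, there is no $s\in S$ such that*

$$\int V_{p,q_{\theta(s)}}\cdot dj_i(s)=c_i(s)\quad(1\le i\le r)\qquad\text{and}\qquad\dim\operatorname{span}\{j_i(s)\}>\dim S.$$

*Proof sketch.* By transversality, it suffices to exclude nonzero currents $j$ in the span for which $p\mapsto\int V\cdot dj$ has zero derivative. The cusp of $k$ makes the normalizer $Z_p$ respond more strongly than $N_p$ to rapid oscillations of $p$. At high frequency, the second derivative therefore acts as multiplication by $U\cdot j$ for an explicit field $U$, and it has infinite rank unless $U\cdot j=0$. The condition $U\cdot j=0$ in turn has a derivative of infinite rank. Each alternative imposes infinitely many independent conditions on finitely many unknowns. Appendix A gives the full proof.

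### 3.3 Training Can Rotate Forever

Bounded training runs need not approach the degenerate set.

**Theorem 9.** *Let $f_\theta(\epsilon)=W\epsilon+b$ with $W\in\mathbb R^{d\times d}$. Use field (1a) with $m<\infty$, $\lambda=0$ and sufficiently large $\sigma$. For generic $p$ near $p_0=\mathcal N(0,I)$ and every initialization near $O(d)\times\{0\}$, the law $q_{\theta_t}$ converges to a nonsingular Gaussian, while*

$$W_t=e^{tJ}W_\infty+o(1).$$

*Here $W_\infty$ is invertible, and $J\neq0$ is similar to an antisymmetric matrix. The average $\frac1T\int_0^TW_t\,dt$ converges to a matrix of rank at most $d-2$.*

*Proof.* See Appendix C. ∎

In the plane, every late iterate is a good generator, but the generator with time-averaged weights outputs a single point in the limit.

## 4 The Sampler Can Dictate the Training Dynamics

In Theorem 9 the generated law still settles. We now show that curl can also determine what happens to the law. If each $R_\theta$ preserves $\gamma$, then $f_\theta\circ R_\theta$ and $f_\theta$ have the same law for every $\theta$. They are two samplers for one statistical model.

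**Theorem 10 (Arbitrary dynamics).** *Let $n=d$. Suppose that every $f_\theta$ is a diffeomorphism and that $(\theta,x)\mapsto f_\theta^{-1}(x)$ is moderate. For either Laplacian field and generic $p$, the following holds. For every smooth vector field $X$ on $\Theta$ and every compact $K\subset\Theta$, there is a smooth family of compactly supported $\gamma$-preserving diffeomorphisms $R_\theta$ such that the update (2) of the generator $f_\theta\circ R_\theta$ equals $X$ on $K$.*

For example, take the model $\mathcal N(\theta,I)$ and generic data arbitrarily close to $\mathcal N(0,I)$. Depending on the sampler, training converges to any prescribed mean, runs around a cycle, or follows the Lorenz equations when $d=3$.

*Proof.* For a field $w$ on noise space, put $\mathcal C_\theta(w)=\mathbb E[V_{p,q_\theta}(f_\theta)\cdot Df_\theta\,w]$. Write $G=G_p$. By the chain rule and invariance of $\gamma$, the new update is

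$$\tilde G_i=G_i+\mathcal C_\theta\big(\partial_iR_\theta\circ R_\theta^{-1}\big).\tag{3}$$

*Choice of vortices.* The coordinatewise Gaussian distribution function identifies $\gamma$ with Lebesgue measure on a cube. Choose $P$ disjoint closed balls in the open cube. In ball $i$, choose a compactly supported divergence-free field $w_i$ that is a unit-speed planar rotation on a smaller concentric ball. Inside that smaller ball, choose $P+3$ nonzero divergence-free fields $w_{il}$ with disjoint supports, each support disjoint from its image under the half-turn. All these fields are smooth.

Let $w_{il}^a=\exp(aw_i)_*w_{il}$, which is $2\pi$-periodic in $a$. The fields $w_{il}^a$ and $\partial_aw_{il}^a$ are linearly independent. Otherwise rotation would only multiply $w_{il}$ by a scalar, whereas it moves its support.

Put $c_{il}(\theta,a)=\mathcal C_\theta(w_{il}^a)$. These functions, $\mathcal C_\theta(w_i)$ and $G$ are smooth. To see this, write the expectations as integrals over sample space. The parameter then enters only through $q_\theta$ and smooth polynomially bounded factors, and each $\theta$-derivative of $q_\theta$ is $q_\theta$ times a polynomially bounded function. The estimates in the proof of Lemma 13 justify differentiation under the integral.

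*Independence.* For each $i$, apply Proposition 8 on the $(P+2)$-dimensional manifold of triples $(\theta,a,\mu)$ with $\mu\in S^1$. Use zero right-hand sides and

$$u_l=Df_\theta\,(\mu_1w_{il}^a+\mu_2\,\partial_aw_{il}^a).$$

The $P+3$ currents are nonzero and have disjoint supports. Hence, for generic $p$, the vectors $(c_{il})_l$ and $(\partial_ac_{il})_l$ are linearly independent at every $(\theta,a)$.

Define $\mathbf c(\theta)=(c_{il}(\theta,\Lambda\theta_i))_{i,l}$. Up to an error $O(1/\Lambda)$, the vector $\Lambda^{-1}\partial_i\mathbf c$ equals $(\partial_ac_{il})_l$ in block $i$ and vanishes in the other blocks. By compactness and periodicity, $\mathbf c,\partial_1\mathbf c,\dots,\partial_P\mathbf c$ are linearly independent near $K$ once $\Lambda$ is large.

*Solving for the sampler.* The least-norm solution $\mathbf s=(s_{il})$ of the linear system

$$\mathbf c\cdot\mathbf s=0,\qquad\partial_i\mathbf c\cdot\mathbf s=G_i+\Lambda\,\mathcal C_\theta(w_i)-X_i\quad(1\le i\le P)$$

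is smooth near $K$. Extend it with a cutoff and set

$$R_\theta=\prod_i\Big[\exp(\Lambda\theta_iw_i)\circ\exp\Big(\sum_ls_{il}(\theta)w_{il}\Big)\Big].$$

Fields with disjoint supports commute, so (3) becomes $\tilde G_i=G_i+\Lambda\mathcal C_\theta(w_i)+\mathbf c\cdot\partial_i\mathbf s$. Differentiating $\mathbf c\cdot\mathbf s=0$ gives $\mathbf c\cdot\partial_i\mathbf s=-\partial_i\mathbf c\cdot\mathbf s$. Thus $\tilde G=X$ on $K$. ∎

## 5 Sharp Normalization Restores Fixed Points

For every $\sigma$ and $m$, the sharp field has a potential, $V^\#_{p,q}=-\nabla\Phi_{p,q}$. As observed in [6], its update is

$$G^\#_p(\theta)=-\nabla_{\theta'}\,\mathbb E_{q_{\theta'}}\big[\Phi_{p,q_\theta}\big]\Big|_{\theta'=\theta}.\tag{4}$$

This depends only on the map $\theta\mapsto q_\theta$. The torque therefore vanishes, and the changes of sampler in Theorem 10 have no effect.

Define the *model rank* at $\theta$ as the dimension of the space of distributional derivatives $\{\partial_vq_\theta:v\in\mathbb R^P\}$. It is lower semicontinuous and bounded, hence locally constant on a dense open set.

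**Theorem 11.** *Let $m<\infty$ and $\lambda=0$, and suppose the model rank is constant near $\theta^*$. For every sufficiently large $\sigma$, the following holds. If $p$ is close enough to $q_{\theta^*}$ in the Wasserstein distance $W_1$, and $\theta_0$ is close enough to $\theta^*$, then the sharp-normalized training flow converges exponentially to a fixed point near $\theta^*$.*

*Proof.* See Appendix D. ∎

Take such a $\theta^*$ in the interior of the nondegenerate set. Every $W_1$-neighbourhood of $q_{\theta^*}$ contains a nonempty open subset of $\mathcal D$ for a suitable $p_0$. For generic data in that subset, sharp training converges, while Laplacian training has no fixed point near $\theta^*$. The network, data, bandwidth and batch size are the same, and only the normalization differs.

## 6 Related Work

**Conservative and non-conservative drifting.** Non-conservatism and sharp normalization are due to Franz et al. [6]. Esteban-Casadevall et al. [4] obtain conservative fields from kernel gradients. Balasubramanian [1] compares the two kinds of field for freely moving particles and finds that neither dominates. Lee and Chun [13] show that a vanishing field identifies the data for Gaussian and Matérn kernels. Gretton et al. [8] examine gradient-flow interpretations, and Stéphanovitch and Aamari [16] prove that Gaussian drifting is not the Wasserstein gradient flow of a $C^2$ energy. These results concern fields, particles or densities. The obstruction studied here arises when the field is pulled back to a generator, and it is absent for conservative fields even when they have no energy.

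**Symmetry and non-gradient dynamics.** Generic equivariant vector fields drift along group orbits, by work of Field [5] and Krupa [11]. The same mechanism produces rotating phases in non-reciprocal systems [7]. Section 3.1 is an instance of this idea. The classical theory allows arbitrary equivariant perturbations of the dynamics, whereas we may perturb only the data. Orthogonality of loss gradients to symmetry orbits is standard [12], and curl terms in learning rules are studied in [15]. Horvat and Pfister [9] analyse non-conservative fields in diffusion sampling.

**Tools.** Turning a differential equation into a linear system, as in Theorem 10, is a device of Nash [14]. Tao [17] used Nash embedding to prove a universality result for other dynamics. The second part of Lemma 4 is a simple case of probabilistic embedding [2]. Appendix A uses parametric transversality and the averaging argument of Wiener's lemma.

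## 7 Conclusion

For generic data, the curl of the Laplacian drift field leaves a finite network with no nondegenerate fixed point. It also lets the choice of sampler determine the training dynamics. Sharp normalization removes both the torque and the dependence on the sampler, which gives a reason to use it beyond ease of implementation.

**Limitations and future work.** We do not estimate the size of the torque. It may be small for well-fitted networks, which would agree with the experiments of [6]. Degenerate fixed points can exist, and we have not verified nondegeneracy for trained transformers. Corollary 7 concerns datasets that are large for the given network. The samplers in Theorem 10 are constructed adversarially, and Theorems 9 and 11 require large bandwidth. We do not treat other non-Gaussian kernels, ReLU networks, discrete latent codes, guidance, sums of several fields, or normalization across the batch.

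## References

[1] K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

[2] K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity* 33, 2020.

[3] M. Deng, H. Li, T. Li, Y. Du, K. He. Generative modeling via drifting. arXiv:2602.04770, 2026.

[4] M. Esteban-Casadevall, J. Carrasco-Pollo, M. Welling, J.-W. van de Meent, E. J. Bekkers, F. Eijkelboom. Kernel-gradient drifting models. arXiv:2605.10727, 2026.

[5] M. J. Field. Equivariant dynamical systems. *Trans. Amer. Math. Soc.* 259, 1980.

[6] L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.

[7] M. Fruchart, R. Hanai, P. B. Littlewood, V. Vitelli. Non-reciprocal phase transitions. *Nature* 592, 2021.

[8] A. Gretton, L. K. Wenliang, A. Galashov, J. Thornton, V. De Bortoli, A. Doucet. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.

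[9] C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.

[10] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[11] M. Krupa. Bifurcations of relative equilibria. *SIAM J. Math. Anal.* 21, 1990.

[12] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728, 2020.

[13] H. Lee, H. Chun. Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.

[14] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

[15] H. Ninou, J. Kadmon, N. A. Cayco-Gajic. Curl descent: non-gradient learning dynamics with sign-diverse plasticity. arXiv:2510.02765, 2025.

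[16] A. Stéphanovitch, E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.

[17] T. Tao. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14, 2017.

[18] H. Whitney. Differentiable even functions. *Duke Math. J.* 10, 1943.

## A Independence of the Drift Equations

Manifolds are second countable. Let $\mathcal B_0=\{h\in C_c^\infty(\mathbb R^d):\int h=0\}$. In this appendix, $D$ denotes differentiation in $p$.

### A.1 Counting Equations

**Lemma 12.** *Let $\{F_\iota\}$ be a family of locally Lipschitz real functions on $S\times\mathcal D$. Suppose the derivatives $DF_\iota(s,p)[h]$ exist, are linear in $h\in\mathcal B_0$, and are continuous in $(s,p)$. Then, for generic $p$, there is no $s$ at which all $F_\iota$ vanish and the functionals $DF_\iota(s,p)$ span a space of dimension greater than $\dim S$.*

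*Proof.* Let $e=\dim S+1$ and consider a pair $(s,p)$ of the excluded kind. Choose $e$ members of the family, forming a map $F$, and an $e$-dimensional subspace $L\subset\mathcal B_0$ on which $DF(s,p)$ is invertible. Invertibility persists on a neighbourhood $K\times B$, with $K$ compact and $B$ a closed ball. By separability, countably many such neighbourhoods cover all excluded pairs.

The set $\mathcal N=\{p\in B:F(s,p)=0\text{ for some }s\in K\}$ is closed because $K$ is compact. Fix a translate $p_1+L$. Near any solution $(s,t)\in K\times L$ of $F(s,p_1+t)=0$ with $p_1+t\in B$, two solutions satisfy $|t-t'|\le C\operatorname{dist}(s,s')$. This follows from invertibility and continuity of $DF|_L$, together with the Lipschitz bound in $s$. Thus $\mathcal N\cap(p_1+L)$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{e-1}$, and it is null. ∎

### A.2 Derivatives of the Field

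Rescale so that $\sigma=1$. Both Laplacian fields have the form

$$\Psi(Z_p,N_p)=A(Z_p,Z_q)N_p+B(Z_p,Z_q)N_q.$$

We suppress the arguments belonging to $q$, and primes denote derivatives in $Z_p$. For (1a) and (1b) respectively, $A''=2Z_p^{-3}$ and $A''=6Z_q(Z_p+Z_q)^{-4}$. In both cases

$$0<A''\le6Z_p^{-3}.\tag{5}$$

For finite $m$, the field $V$ is an integral against $p^{\otimes m}$, so we may differentiate it along any $h\in C_c^\infty$. The same is true for $m=\infty$ by (1). We obtain

$$D^2V(x)[h_1,h_2]=\iint\kappa_x(|v_1|,v_1,|v_2|,v_2)\,h_1(x+v_1)h_2(x+v_2)\,dv_1dv_2.$$

To describe $\kappa_x(r_1,v_1,r_2,v_2)$, write $k_i=e^{-r_i}$. Let $Z_{[i]},N_{[i]}$ be the contributions at $x$ of $i$ independent data samples, each with weight $1/m$. Then

$$\kappa_x=\begin{cases}k_1k_2\,\big(\Psi''+A'\,(v_1+v_2)\big),&m=\infty,\\[3pt] m(m-1)\,\mathbb E\,\Psi\Big(Z_{[m-2]}+\frac{k_1+k_2}m,\ N_{[m-2]}+\frac{k_1v_1+k_2v_2}m\Big),&m<\infty.\end{cases}$$

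Expectations include the generated samples. The function $\kappa_x$ is smooth on $\mathbb R^{2(d+1)}$, and each derivative is locally bounded, locally uniformly in $x$. Define

$$U(x)=\partial_{r_1}\partial_{r_2}\kappa_x(0)=\begin{cases}\Psi''(Z_p,N_p),&m=\infty,\\[2pt] \frac{m-1}m\,\mathbb E\,\Psi''\big(Z_{[m-2]}+\frac2m,\ N_{[m-2]}\big),&m<\infty.\end{cases}\tag{6}$$

**Lemma 13.** *Let $h_1,h_2,\varphi\in C_c^\infty$. The functions $V$, $DV[h_1]$, $D^2V[h_1,h_2]$, $\varphi U$ and $\varphi\,DU[h_1]$ are locally Lipschitz in $(x,\theta,p)$. Their sizes and local Lipschitz constants are at most $C(1+|x|)^C$, locally uniformly in $(\theta,p)$.*

*Proof.* For finite $m$, the field of one batch is

$$\sum_iw_i^+y_i^+-\sum_iw_i^-y_i^-\qquad\text{or}\qquad\sum_{i,l}w_i^+w_l^-(y_i^+-y_l^-).$$

Here $y^+$ and $y^-$ are the data and generated samples, and the weights are separate or joint softmaxes of $-|x-y_i^\pm|$. The weights are bounded and Lipschitz. Hence the batch field and its Lipschitz constant grow at most linearly in the points. Substitute $y_l^-=f_\theta(\epsilon_l)$ and integrate against copies of $p$, $h_i$ and $\gamma$. This treats the first three functions.

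For $m=\infty$, put $\mu_x=k(x,\cdot)\mu/Z_\mu(x)$, $M_\mu=N_\mu/Z_\mu$ and $\pi=Z_p/(Z_p+Z_q)$. The two fields are $M_p-M_q$ and $\pi(1-\pi)(M_p-M_q)$. Their $p$-derivatives are polynomials in $\pi$, $M_p$, $M_q$, $Z_{h_i}/Z_p$ and $N_{h_i}/Z_p$. Since $\log k$ is Lipschitz and $h_i/p$ is bounded, these quantities and their first derivatives are controlled by two kinds of tilted moment.

The first kind is $\int|y-x|\,d\mu_x$. It is at most $\int|y-x|\,d\mu$, because $k$ decreases with distance. The second kind is $\mathbb E[w(\epsilon)(1+|\epsilon|)^C]$, where $w=k(x,f_\theta(\epsilon))/Z_q(x)$. We have $\mathbb Ew=1$, and $w\le Ce^{|x|}$ because

$$Z_\mu(x)\ge e^{-|x|}\int e^{-|y|}\,d\mu(y).\tag{7}$$

Splitting the expectation at $|\epsilon|=1+|x|$ and using the Gaussian tail gives a polynomial bound.

For the last two functions, $x$ stays in a compact set. The denominators in (6) are then bounded below, and $k$ and $k\,(y-x)$ are bounded and Lipschitz. ∎

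### A.3 The Cusp Forces Infinite Rank

Fix $p$ and $\theta$. Let $j$ be a vector measure without atoms such that $\int(1+|x|)\,d|j|<\infty$.

**Lemma 14.** *If $U\cdot j\ne0$, then the bilinear form $\mathcal Q(h_1,h_2)=\int D^2V[h_1,h_2]\cdot dj$ has infinite rank on $\mathcal B_0$.*

*Proof.* We use the convention $\hat g(\alpha)=\int e^{i\alpha\cdot v}g(v)\,dv$. For $k(v)=e^{-|v|}$ we have $\hat k(\alpha)=c_d(1+|\alpha|^2)^{-(d+1)/2}$.

*Step 1: high frequencies extract the cusp.* We claim that for $\psi\in C_c^\infty(\mathbb R\times\mathbb R^d)$,

$$\Lambda_\alpha(\psi):=\frac1{\hat k(\alpha)}\int e^{i\alpha\cdot v}\psi(|v|,v)\,dv\ \longrightarrow\ -\partial_r\psi(0,0)\qquad(|\alpha|\to\infty).\tag{8}$$

By Whitney's theorem [18], a smooth function of $(r,v)$ that is even in $r$ is a smooth function of $(r^2,v)$. Hence $\psi(|v|,v)=\phi_0(v)+|v|\phi_1(v)$, with $\phi_i\in C_c^\infty$ and $\phi_1(0)=\partial_r\psi(0,0)$. Now $k=\cosh|v|-\sinh|v|$, and both $\cosh|v|$ and $|v|/\sinh|v|$ are smooth. Therefore

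$$\psi(|v|,v)=\psi_0(v)+\psi_1(v)k(v),\qquad\psi_1=-\phi_1\frac{|v|}{\sinh|v|},\qquad\psi_0,\psi_1\in C_c^\infty.$$

The transform of $\psi_0$ decays rapidly. For the other term,

$$\frac{\widehat{\psi_1k}(\alpha)}{\hat k(\alpha)}=(2\pi)^{-d}\int\hat\psi_1(\xi)\frac{\hat k(\alpha-\xi)}{\hat k(\alpha)}\,d\xi\ \longrightarrow\ \psi_1(0),$$

because the ratio tends to one and is at most $C(1+|\xi|)^{d+1}$. This proves (8).

*Step 2: the form at high frequency.* Choose $\chi\in C_c^\infty$ such that $\nu=\chi^2\,U\cdot j\neq0$. Put $h_\alpha(y)=\chi(y)e^{i\alpha\cdot y}/\hat k(\alpha)$, and extend $\mathcal Q$ complex-bilinearly to $C_c^\infty$. We claim that

$$\mathcal Q(h_\alpha,h_\beta)=\hat\nu(\alpha+\beta)+o(1)\qquad(|\alpha|,|\beta|\to\infty).\tag{9}$$

The tensor product of distributions is sequentially continuous. By (8), $\Lambda_\alpha\otimes\Lambda_\beta$ therefore converges to evaluation of $\partial_{r_1}\partial_{r_2}$ at zero. Apply it to $\chi(x+v_1)\chi(x+v_2)\kappa_x$, cut off at large $|r_i|$. This gives, for every $x$,

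$$D^2V(x)[h_\alpha,h_\beta]=e^{i(\alpha+\beta)\cdot x}\big(\chi(x)^2U(x)+o(1)\big).$$

It remains to dominate the left-hand side. For $x$ in a compact set, it is uniformly bounded by the Banach–Steinhaus theorem.

Now let $x$ have distance at least one from $\operatorname{supp}\chi$. The integral kernel is then smooth in $y_i=x+v_i$ on $\operatorname{supp}\chi$, and each derivative is $O(1+|x|)$. For finite $m$, this follows from the softmax formulas in Lemma 13. For $m=\infty$, it follows from $Z_p^2\Psi''=O(1+|x|)$, from $Z_p^2A'=O(1)$, and from the bound $k(x,y)/Z_p(x)\le Ce^{|y|}$ given by (7). Integrating by parts $d+2$ times in each variable bounds the left-hand side by $C(1+|x|)$. Dominated convergence proves (9).

*Step 3: large invertible submatrices.* Choose $\xi$ with $\hat\nu(\xi)\ne0$. For any $L$, draw $\alpha_1,\dots,\alpha_L$ independently from $\mathcal N(0,T^2I)$. Since $\nu$ has no atoms, for $i\ne l$,

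$$\mathbb E\,|\hat\nu(\xi+\alpha_i-\alpha_l)|^2\le\iint e^{-T^2|x-x'|^2}\,d|\nu|(x)\,d|\nu|(x')\longrightarrow0\qquad(T\to\infty).$$

By (9), the matrix $\big(\mathcal Q(h_{\alpha_i},h_{\xi-\alpha_l})\big)_{i,l}$ tends in probability to $\hat\nu(\xi)I_L$. So $\mathcal Q$ has rank at least $L$. Complexification does not change the rank, and restriction to $\mathcal B_0$ lowers it by at most two. ∎

**Lemma 15.** *If $j\ne0$, then the form $(\varphi,h)\mapsto\int\varphi\,DU[h]\cdot dj$ has infinite rank on $C_c^\infty\times\mathcal B_0$.*

*Proof.* Differentiating (6) gives

$$DU(x)[h]=\int\big(\Gamma_x(|v|)\,v+\Delta_x(|v|)\big)h(x+v)\,dv,$$

where $\Delta_x:\mathbb R\to\mathbb R^d$ is smooth and is bounded on $[0,\infty)$, and

$$\Gamma_x(r)=\begin{cases}e^{-r}A''(Z_p),&m=\infty,\\[2pt] \frac{(m-1)(m-2)}{m^2}\,e^{-r}\,\mathbb E\,A''\big(Z_{[m-3]}+\frac{2+e^{-r}}m\big),&m<\infty.\end{cases}$$

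The function $\Gamma_x$ is real analytic on $\mathbb R$, since the expectation is holomorphic in $z=e^{-r}$ on $\operatorname{Re}z>-1$. It is not even. Indeed, as $r\to+\infty$, the product $e^r\Gamma_x(r)$ has a finite limit, which is positive because $m\ge3$. In contrast, $e^r\Gamma_x(-r)$ tends to infinity if $m=\infty$, and to zero by (5) if $m<\infty$.

Write $j=\mathbf e\,|j|$ with a unit vector field $\mathbf e$, and put

$$t_x(y)=\mathbf e(x)\cdot\big(\Gamma_x(|y-x|)(y-x)+\Delta_x(|y-x|)\big).$$

This bounded continuous function is smooth for $y\ne x$. On the line $y=x+s\,\mathbf e(x)$, its odd part is $s\,\Gamma_x(|s|)$. That is not smooth at zero, since $\Gamma_x$ is analytic and not even. So $t_x$ is singular exactly at $x$. The functions $t_x$ are therefore linearly independent modulo constants, and hence independent as functionals on $\mathcal B_0$.

Suppose the form has finite rank. Then there is a subspace $\mathcal K\subset\mathcal B_0$ of finite codimension such that each $h\in\mathcal K$ satisfies $\int t_xh=0$ for $|j|$-almost every $x$. Using a countable $L^1$-dense subset of $\mathcal K$, we find that almost every $t_x$ annihilates all of $\mathcal K$. Since $j$ is nonzero and has no atoms, there are infinitely many such $x$. This contradicts the finite codimension of $\mathcal K$. ∎

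### A.4 Proof of Proposition 8

A nonconstant analytic map has null level sets, so the currents have no atoms. They have all moments. Put $j(s,a)=\sum_ia_ij_i(s)$ for $(s,a)\in S\times\mathbb R^r$. We apply Lemma 12 three times. In each case, Lemma 13 supplies the required regularity.

First use the functions $\int\varphi\,U\cdot dj(s,a)$ on $S\times\mathbb R^r$, indexed by $\varphi\in C_c^\infty$. By Lemma 15, for generic $p$ and all $(s,a)$,

$$j(s,a)\ne0\quad\Longrightarrow\quad U\cdot j(s,a)\ne0.$$

Next use the functions $\int DV[h]\cdot dj(s,a)$, indexed by $h\in\mathcal B_0$. By Lemma 14, for generic $p$ and all $(s,a)$,

$$U\cdot j(s,a)\ne0\quad\Longrightarrow\quad\int DV[h]\cdot dj(s,a)\ne0\ \text{ for some }h\in\mathcal B_0.$$

For $p$ satisfying both implications, the $p$-derivatives of the functions $\int V\cdot dj_i(s)-c_i(s)$ span a space of dimension $\dim\operatorname{span}\{j_i(s)\}$ at every $s$. Applying Lemma 12 to these functions on $S$ completes the proof. ∎

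## B Absence of Fixed Points

### B.1 Proof of Theorem 5

The weights may be redundant, and the redundancy may vary with $\theta$. We remove it by stratification.

*Step 1: strata.* Put $\rho(\theta)=\lambda|\theta|^2/2$ and $F(\theta,R)=(f_\theta\circ R,\rho(\theta))$. Regard $F$ as a family of scalar functions, consisting of $\rho$ and the coordinates of $f_\theta(R\epsilon)$ for all $\epsilon$. For an analytic submanifold $M\subset\Theta$, let $\mathcal R_\theta$ be the range of $dF$ at $(\theta,I)$ on $T_\theta M\times\mathfrak h$. The range at $(\theta,R)$ is

$$\{(u\circ R,c):(u,c)\in\mathcal R_\theta\},$$

so its dimension does not depend on $R$.

We claim that $\Theta$ is a countable union of analytic submanifolds $M$ on each of which $\dim\mathcal R_\theta$ and $\dim O_\theta$ are constant. In a connected chart of any analytic submanifold, both dimensions are ranks of matrices with analytic entries. Both are maximal outside the zero set of a nonzero analytic function $\delta$, a product of two minors. That zero set lies in the union of the countably many analytic hypersurfaces $\{\partial^\alpha\delta=0,\ \nabla\partial^\alpha\delta\ne0\}$. Induction on dimension proves the claim.

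*Step 2: slices.* Fix a stratum $M$ with $\dim\mathcal R_\theta=r$ and $\dim O_\theta=o$. We may assume $o>0$, since otherwise $M$ contains no nondegenerate parameter. In particular, $f_\theta$ is nonconstant on $M$.

Fix $\theta_0\in M$. The directions in $\mathfrak h$ contribute rank $o$. So there is a submanifold $S\subset M$ through $\theta_0$, of dimension $r-o$, such that $F|_{S\times H}$ has rank $r$ at $(\theta_0,I)$. Choose $r$ scalar components of $F$ that realize this rank, and call the resulting map $\pi$.

The rank of $F$ on $M\times H$ is constantly $r$. In a submersion chart for $\pi$ with connected fibres, every component of $F$ is therefore a smooth function of $\pi$. Moreover, $\pi|_{S\times H}$ is open near $(\theta_0,I)$. For each $\theta\in M$ near $\theta_0$, we can thus find $(s,R)\in S\times H$ in this chart with $\pi(s,R)=\pi(\theta,I)$. Consequently

$$f_\theta=f_s\circ R,\qquad\mathcal R_\theta=\{(u\circ R,c):(u,c)\in\mathcal R_s\}.\tag{10}$$

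After shrinking $S$, a frame of $TM$ and a basis of $\mathfrak h$ give spanning elements $(u_i(s),c_i(s))$ of $\mathcal R_s$, with $u_i$ moderate and $c_i$ smooth.

*Step 3: the count.* Suppose that such a $\theta$ is a nondegenerate fixed point. Rotations are realized by parameter directions and preserve $\rho$. Hence every element of $\mathcal R_\theta$ has the form $(\partial_vf_\theta,\partial_v\rho)$ with $v\in\mathbb R^P$. The fixed-point equation gives

$$\mathbb E\big[V_{p,q_\theta}(f_\theta)\cdot u\big]=c\qquad\text{for all }(u,c)\in\mathcal R_\theta.$$

In particular, $u$ determines $c$, so the functions $u$ form an $r$-dimensional subspace of $T_\theta$. Their currents span a space of dimension at least

$$r-\dim I_\theta>r-o=\dim S.$$

Composing the generator and $u$ with $R$ changes neither the generated law nor the current. By (10), the point $s$ is of the kind that Proposition 8 excludes for generic $p$. Countably many neighbourhoods cover all strata, and a countable union of negligible sets is negligible. ∎

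### B.2 Proof of Lemma 4

Let $E$ be the set of noise vectors that are alone in their fibre. Its complement is a countable union of compact sets, so $E$ is Borel. Almost everywhere on $E$ we have $\mathbb E[u\mid f_\theta]=u$. Any $u\in I_\theta$ thus vanishes on a set of positive measure, and so vanishes identically by analyticity. If $O_\theta$ were zero, then $f_\theta$ would be constant along the curves $e^{t\Omega}\epsilon$ for a nonzero $\Omega\in\mathfrak h$, and $E$ would be null. Hence $\dim I_\theta=0<\dim O_\theta$.

For the perceptron, fix $\epsilon$. Suppose the features $\phi$ entering a layer of width $w>n$ satisfy $\phi(\epsilon')\ne\phi(\epsilon)$ for all $\epsilon'\ne\epsilon$. The pairs $(\epsilon',W)$ with $\epsilon'\neq\epsilon$ and $W\phi(\epsilon')=W\phi(\epsilon)$ form a manifold of codimension $w$. Since $w>n$, its projection to the space of matrices $W$ is null. Biases and activations are injective, so induction over the layers gives $\epsilon\in E$ for almost every $\theta$. Fubini's theorem finishes the proof. ∎

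### B.3 Proof of Corollary 7

Write SGD as $\theta_{t+1}=\theta_t+\eta_t(G_p(\theta_t)-\lambda\theta_t+\xi_t)$. The $\xi_t$ are martingale differences whose conditional variances are locally bounded functions of $\theta_t$. With $T_t=\sum_{s\le t}\eta_s$, we have $\sum_t\eta_t^2/T_t^2<\infty$. On the event that the iterates are bounded, martingale convergence and Kronecker's lemma give $T_t^{-1}\sum_{s\le t}\eta_s\xi_s\to0$ almost surely. Summing the recursion and dividing by $T_t$ shows that any limit of the iterates is a fixed point. This proves the first claim.

Let $p_N$ be the empirical measure. Then $G_{p_N}(\theta)$ is a V-statistic. Its kernel, and the Lipschitz constant of that kernel in $\theta\in K$, are bounded by $C(1+\sum_i|y_i|)$. The strong law for V-statistics and equicontinuity give $G_{p_N}\to G_p$ uniformly on $K$, almost surely. The second claim follows because $\min_K|G_p(\theta)-\lambda\theta|>0$. ∎

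## C Perpetual Rotation

*Proof of Theorem 9.* Put $\Sigma=WW^\top$, $q=\mathcal N(b,\Sigma)$ and $C=\mathbb E_q[V(x)(x-b)^\top]$. For invertible $W$, the flow satisfies

$$\dot W=C\Sigma^{-1}W,\qquad\dot b=\mathbb E_qV,\qquad\dot\Sigma=C+C^\top.$$

The last two equations form a closed system in $(b,\Sigma)$. These variables enter through Gaussian densities, so the system is smooth and depends continuously on $p\in\mathcal D$ in $C^1_{\rm loc}$. For $p=p_0$, the point $(0,I)$ is an equilibrium. We show that it is linearly stable when $\tau=1/\sigma$ is small.

Expanding the softmax weights of $m$ samples from $q$ gives

$$\mathbb E\sum_iw_iy_i=b-\tau\,\tfrac{m-1}m\,\mathbb E_q\big[(y-b)|x-y|\big]+O(\tau^2).$$

Before taking expectations, the remainder is bounded by $\tau^2$ times a polynomial in the points. The expansion can therefore be differentiated in $(b,\Sigma)$ through the densities.

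The symmetry $x\mapsto-x$ makes the linearization block diagonal. The $b$-block is $-I+O(\tau)$. For the other block, let $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,\Sigma)$ be independent. Since $V$ vanishes at the equilibrium,

$$\delta C=\tau\,\tfrac{m-1}m\;\delta\,\mathbb E\big[yx^\top|x-y|\big]+O(\tau^2).$$

We have $|z|=c\int(1-\cos\xi\cdot z)|\xi|^{-d-1}d\xi$ with $c>0$. Together with Gaussian integration by parts, this gives

$$\mathbb E\big[yx^\top|x-y|\big]=-c\,\Sigma\int\xi\xi^\top e^{-\xi^\top(I+\Sigma)\xi/2}\,|\xi|^{-d-1}\,d\xi.$$

Differentiate at $\Sigma=I$ in a symmetric direction $B\ne0$ and pair the result with $B$. We obtain

$$-c\int\Big(|B\xi|^2-\tfrac12(\xi^\top B\xi)^2\Big)\frac{e^{-|\xi|^2}}{|\xi|^{d+1}}\,d\xi=-\frac{c\sqrt\pi}2\int_{S^{d-1}}\Big(|B\omega|^2-\tfrac14(\omega^\top B\omega)^2\Big)d\omega<0.$$

Both blocks are thus stable for small $\tau$. For every $p$ near $p_0$, the system has an equilibrium $(b_p,\Sigma_p)$ that attracts a fixed neighbourhood of $(0,I)$ exponentially.

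The value $C_p$ of $C$ at this equilibrium is antisymmetric. If it were zero, then $(\Sigma_p^{1/2},b_p)$ would be a nondegenerate fixed point. By Theorem 5, $J=C_p\Sigma_p^{-1}$ is therefore nonzero for generic $p$. It is similar to the antisymmetric matrix $\Sigma_p^{-1/2}C_p\Sigma_p^{-1/2}$, so $e^{tJ}$ is bounded for $t\in\mathbb R$.

The derivative of $e^{-tJ}W_t$ is $e^{-tJ}(C\Sigma^{-1}-J)W_t$, which decays exponentially. Hence $e^{-tJ}W_t$ has a limit $W_\infty$, and it is invertible because $W_tW_t^\top\to\Sigma_p$. Finally, the time average of $e^{tJ}$ converges to a projection onto $\ker J$, which has dimension at most $d-2$. ∎

## D Convergence of Sharp-Normalized Training

*Proof of Theorem 11.* Put $\tau=1/\sigma$, $\psi(v)=\log(1+|v|)-|v|$ and

$$\ell(x;y)=\log\sum_{i=1}^me^{\psi(\tau(x-y_i))}.$$

Then $V^\#=\mathbb E\nabla_x\ell(x;y^+)-\mathbb E\nabla_x\ell(x;y^-)$. Since $\nabla\psi=-v/(1+|v|)$, the first and second derivatives of $\ell$ are bounded and Lipschitz. Thus $G_p^\#$ is $C^1$, and it depends continuously on $p$, from $W_1$ to $C^1_{\rm loc}$.

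*Step 1: removing redundancy.* Let $r$ be the model rank. Apply the constant rank theorem to the functions $\theta\mapsto\mathbb E\varphi(f_\theta)$ with $\varphi\in C_c^\infty$. Near $\theta^*$, the law $q_\theta$ then depends only on a submersion $z=\pi(\theta)\in\mathbb R^r$, and its derivative in $z$ is injective. By (4),

$$G_p^\#(\theta)=D\pi(\theta)^\top\bar G_p(z),$$

where $\bar G_p$ is the update of the generator restricted to a local section of $\pi$.

*Step 2: linearization.* Let $p=q_{\theta^*}$ and $z^*=\pi(\theta^*)$. Put $R=\max_i|x-y_i|$. The softmax weights in $\ell$ equal $1/m+O(\tau^2R^2)$. For all $v$ we also have $|\nabla\psi(v)|\le|v|$ and

$$\nabla^2\psi(v)=\nabla^2\big(-\tfrac12|v|^2+\tfrac13|v|^3\big)+O(|v|^2).$$

It follows that

$$m\,\nabla_x\nabla_{y_i}\ell=\tau^2I+\tfrac{\tau^3}3\nabla_x\nabla_{y_i}|x-y_i|^3+O(\tau^4R^2).$$

Let $\zeta\in\mathbb R^r$ be a unit vector, and let $u$ be the derivative of the generator $f$ in direction $\zeta$ along the section. Since $V^\#$ vanishes identically at $\theta^*$, only the motion of the samples $y^-$ contributes to the linearization. Hence

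$$-\zeta\cdot D\bar G_p(z^*)\zeta=\tau^2|\mathbb Eu|^2+\tfrac{\tau^3}3Q(\zeta)+O(\tau^4),\tag{11}$$

where $Q(\zeta)=\mathbb E\big[u(\epsilon)^\top\nabla_x\nabla_y|x-y|^3\,u(\epsilon')\big]$ with $x=f(\epsilon)$ and $y=f(\epsilon')$ independent.

By scaling, $|v|^3=c\int\big(\cos\xi\cdot v-1+\frac12(\xi\cdot v)^2\big)|\xi|^{-d-3}d\xi$ with $c>0$. If $\mathbb Eu=0$, this yields

$$Q(\zeta)=c\int\big|\mathbb E[(\xi\cdot u)\,e^{i\xi\cdot f}]\big|^2\,|\xi|^{-d-3}\,d\xi.$$

The inner expectation is, up to a factor of modulus one, the Fourier transform of $\partial_\zeta q\neq0$. So $Q>0$ on the compact set of unit vectors with $\mathbb Eu=0$, and $Q$ is bounded below by a positive constant near that set. On the rest of the unit sphere, the first term of (11) dominates. Thus (11) is positive definite for small $\tau$.

*Step 3: perturbation.* Fix such a $\tau$. By $C^1$ continuity, for $p$ near $q_{\theta^*}$ the field $\bar G_p$ has a zero $z_p$, which tends to $z^*$ as $p\to q_{\theta^*}$. On a fixed ball around $z^*$,

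$$(z-z_p)\cdot\bar G_p(z)\le-c|z-z_p|^2,\qquad|\bar G_p(z)|\le C|z-z_p|.$$

The flow gives $\dot z=A(\theta)\bar G_p(z)$, where $A=D\pi\,D\pi^\top$ is positive definite. On a small neighbourhood of $\theta^*$, the matrix $A(\theta^*)^{-1}A(\theta)$ is close to the identity. There $(z-z_p)^\top A(\theta^*)^{-1}(z-z_p)$ decays exponentially.

Since $|\dot\theta|\le C|z-z_p|$, the length of the trajectory inside this neighbourhood is $O(|\pi(\theta_0)-z_p|)$. If $\theta_0$ and $p$ are close enough to $\theta^*$ and $q_{\theta^*}$, the trajectory never leaves the neighbourhood. It converges exponentially to a point of $\pi^{-1}(z_p)$, which is a fixed point. ∎
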